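# Simple cycle cuts in planar graphs: balance one third is the limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Garg, Saran and Vazirani for $b$-balanced cuts in planar graphs is built from *simple cycle cuts*, those with both sides connected, and requires $b\le\frac13$. We show that for these cuts $\frac13$ is the exact boundary of tractability. For every fixed rational $b\in(\frac13,\frac12]$, the cheapest $b$-balanced simple cycle cut is NP-hard to approximate within $n^{1-\epsilon}$, even in 2-connected planar graphs with unit costs and weights. For $b\le\frac13$ we find it exactly in polynomial time if either the weights or the costs are in unary, and give a fully polynomial approximation scheme otherwise. Shortest cycle separators of triangulations have the same threshold, with hardness factor $n^{1/2-\epsilon}$. We also show that the best "dot cut" of their algorithm is NP-hard to approximate within any polynomial factor when the set of previously picked vertices is part of the input.

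## 1 Introduction

Consider a connected planar graph with costs on its edges and weights on its vertices. A cut is *$b$-balanced* if each side holds at least a fraction $b$ of the weight. It is a *simple cycle cut* if each side is connected, or equivalently, if its edges form a simple cycle in the dual. This paper determines the values of $b$ for which the cheapest cut with both properties can be computed or approximated. With unary weights, the problem is in P for $b\le\frac13$. For every larger fixed rational $b\le\frac12$ it is NP-hard to approximate within $n^{1-\epsilon}$.

There is a parallel question for vertex separators. A simple cycle in an $n$-vertex plane graph is an *$\alpha$-cycle separator* if at most $\alpha n$ vertices lie strictly on each side of it. Miller [14] proved that every triangulation has a $\frac23$-cycle separator of length $O(\sqrt n)$, and many planar algorithms rest on such cycles. We show that a *shortest* $\frac23$-cycle separator can be found in polynomial time. For fixed rational $\alpha\in[\frac12,\frac23)$, the shortest length is NP-hard to approximate within $n^{1/2-\epsilon}$, even in triangulations.

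Garg, Saran and Vazirani [8] approximate the cheapest unrestricted $b$-balanced cut within a factor of 2, for $b\le\frac13$ and unary weights. Each iteration of their algorithm asks for two simple cycle cuts. The *box cut* completes the current solution, and they identify it with a cheapest balanced simple cycle cut. They do not compute that cut. They use instead Rao's algorithm [16, 17] for *connected circuits*, which are cycles that may be pinched. Our results show that the cut itself can be computed throughout the range $b\le\frac13$ and, unless P = NP, nowhere beyond it.

The *dot cut* minimizes the ratio of added cost to added weight, relative to the set $T$ of vertices already picked. The method of [8] for finding it relies on the way $T$ was built, and the journal version [9] states the belief that minimizing this ratio is NP-hard in planar graphs. We confirm this for dot cuts as defined in [8], which are simple cycle cuts. In fact, no polynomial approximation factor is possible for arbitrary $T$ unless P = NP.

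The closest earlier lower bound is due to Wallisch, Benigni, Hartmann and Kellerhals [18]. Settling a conjecture of Dyer and Frieze [5], they proved that splitting a planar graph into two connected parts of equal size is NP-hard. This is the case $b=\frac12$ of our Theorem 4.2(i). They reduce from the problem in which each side must contain a prescribed set of vertices, which is NP-hard in planar graphs [10]. For that problem, Bezáková and Langley [2] find the cheapest cut in polynomial time when one set is a single vertex, and Bentert et al. [1] give a randomized algorithm that is exponential only in the number of prescribed vertices. Neither algorithm has a balance constraint.

All our lower bounds use the connectivity of both sides. They do not apply to unrestricted cuts, for which Fox, Klein and Mozes [6] give a bicriteria approximation scheme at every balance.

Several of our tools are borrowed. Encoding a truth assignment by a path whose complement must stay connected is an idea used in general graphs by van 't Hof, Paulusma and Woeginger [11]. Our structure theorem is the counterpart for simple cycles of Rao's theorem for connected circuits, and exchanging arcs for shortest paths is his idea. Dynamic programming over tours that visit each subtree of a tree consecutively is known from the travelling salesman problem [4]. We track enclosed weight with the transfer function of Park and Phillips [15].

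Section 3 builds the graph behind our lower bounds. Section 4 gives it weights and proves hardness for $b>\frac13$. Section 5 gives it costs and proves hardness for dot cuts. Section 6 shows that the bound $\frac13$ is tight by giving the exact algorithm, and Section 7 treats binary weights.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple plane graph on $n$ vertices, with positive integer functions $cost$ on $E$ and $wt$ on $V$. Their totals are $U$ and $W$. We write $\nabla(S)$ for the cut between $S$ and $\overline S$, and $cost(S)$ for its cost. The faces of the dual $G^D$ carry the weights, and its simple cycles correspond to the simple cycle cuts of $G$. The parameters $b$ and $\alpha$ are fixed rationals.

We reduce from vertex cover in planar graphs, which is NP-complete [7]. An instance is a pair $(\Gamma,k)$ with $1\le k\le|V(\Gamma)|$. We may assume that $\Gamma$ is connected and has an edge: adding a vertex adjacent to a new leaf and to one vertex of each component raises the optimum by exactly one.

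A *layout* consists of *positions* $1,\dots,m$ on a horizontal line, and *arcs* joining pairs of positions. Each arc is drawn above the line (*upper*) or below it (*lower*), and arcs meet only at their ends. A *setting* declares each position *up* or *down*. It is *valid* if no upper arc has both ends up and no lower arc has both ends down.

**Lemma 2.1** *One can construct in polynomial time a layout, whose positions include the vertices of $\Gamma$, with the following property. A set $X\subseteq V(\Gamma)$ is a vertex cover if and only if it is the set of down vertices of $\Gamma$ in some valid setting.*

**Proof:** Draw $\Gamma$ on the sphere and take the boundary of a thin neighbourhood of a spanning tree. This simple closed curve crosses every non-tree edge twice. At each vertex, pull the curve in between two consecutive edges until it touches the vertex. The positions are the vertices and the crossing points. Send some other point of the curve to infinity and straighten the curve into a line, with the tree above it.

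A tree edge $vv'$ becomes an upper arc. A non-tree edge $vv'$ becomes an upper arc $vi$, a lower arc $ij$ and an upper arc $jv'$, where $i$ and $j$ lie on no other arcs. If $v$ and $v'$ are both up, then $i$ and $j$ are forced down, and the lower arc is violated. If, say, $v$ is down, then putting $i$ up and $j$ down satisfies all three arcs. ■

## 3 Overview of the construction

Our graph has three special vertices $x,y,z$. Any balance above $\frac13$ lets us choose weights that force $y$ and $z$ onto one side and $x$ onto the other. The first side must then contain a path from $y$ to $z$. This path chooses a setting, and the other side is connected precisely when the setting is valid.

We define the graph $G_0=(V_0,E_0)$ from the layout of Lemma 2.1. Place vertices $s_0,\dots,s_m$ on the line, with position $i$ between $s_{i-1}$ and $s_i$. Put $y=s_0$ and $z=s_m$. Place $u_i$ just above position $i$ and $d_i$ just below it, and join both to $s_{i-1}$ and $s_i$. This 4-cycle is the $i$th *eye*, and $s_{i-1},s_i$ are its *ends*.

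All remaining vertices are called *terminals*.

- Inside the $i$th eye is a terminal $o_i$, joined to $u_i$ and $d_i$.
- At infinity is a terminal $x$, joined to $y$ and $z$.
- The arcs divide each half-plane into regions. Every bounded region receives a terminal, and $x$ serves as the terminal of both unbounded regions. Join $u_i$ to the terminal of each upper region that has position $i$ on its boundary. Join $d_i$ in the same way to the terminals of lower regions.

The edges at a region's terminal can be drawn within that region, so $G_0$ is planar. The eyes and the path $yxz$ form a 2-connected graph in which every other vertex has at least two neighbours. Hence $G_0$ is 2-connected.

For a setting $\sigma$, define
$$S_\sigma=\{s_0,\dots,s_m\}\cup\{u_i: i\text{ is up}\}\cup\{d_i: i\text{ is down}\}.$$

**Lemma 3.1** *Suppose $S\subseteq V_0$ contains $y$ and $z$ but no terminal. Then $\nabla(S)$ is a simple cycle cut if and only if $S=S_\sigma$ for a valid setting $\sigma$.*

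**Proof:** Let $\sigma$ be valid. The set $S_\sigma$ induces a path. Every upper arc has an end $i$ that is down, and then $u_i\notin S_\sigma$ is adjacent to the terminals of both regions bordering the arc. Every upper region can be reached from the unbounded one by crossing arcs, so its terminal is connected to $x$ outside $S_\sigma$. The same holds for lower regions. In the $i$th eye, the vertex outside $S_\sigma$ is adjacent both to $o_i$ and to the terminal of a region. So $\overline{S_\sigma}$ is connected.

Conversely, let $S$ and $\overline S$ be connected. A path from $y$ to $z$ that avoids terminals uses every $s_i$, and one of $u_i,d_i$ for each $i$. The set $S$ cannot contain both $u_i$ and $d_i$, since that would separate $o_i$ from $x$. Thus $S=S_\sigma$ for some $\sigma$.

Suppose an upper arc $ij$, with $i<j$, has both ends up. Let $Y$ consist of the terminals of the upper regions beneath this arc, together with $u_l$ and $o_l$ for every down position $l$ with $i<l<j$. Then $Y$ is a nonempty subset of $\overline S$ that omits $x$, and every neighbour of a vertex of $Y$ lies in $Y\cup S$. This contradicts the connectivity of $\overline S$. Lower arcs are symmetric. ■

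## 4 Any balance above one third is hard

Fix $b\in(\frac13,\frac12]$ and put $L=2m-1+k$. Call the vertices of $G_0$ other than $x,y,z$ *light*. Give weight $L+1$ to each light terminal, weight 2 to $d_i$ for $i\in V(\Gamma)$, and weight 1 to every other light vertex. Let $\Lambda$ be the total light weight, and note that $\Lambda>L$.

Let $W$ be the least integer such that $bW$ is an integer and $(3b-1)W>2\Lambda$. This is where we need $b>\frac13$. We have $W=O(\Lambda)$ and
$$\tfrac12(1-b)W+\Lambda<bW. \tag{1}$$
Put $wt(x)=bW-\Lambda+L$, and divide the weight $(1-b)W-L$ as evenly as possible between $y$ and $z$. All weights are positive integers smaller than $bW$, and their sum is $W$. Each of $y,z$ weighs at most $\frac12(1-b)W$.

**Lemma 4.1** *If $\Gamma$ has a vertex cover of size $k$, then $G_0$ has a simple cycle cut whose sides weigh exactly $(1-b)W$ and $bW$. Otherwise every simple cycle cut of $G_0$ has a side of weight at most $bW-1$.*

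**Proof:** If a valid setting $\sigma$ corresponds to the cover $X$, the light weight of $S_\sigma$ is $2m-1+|X|$. When $|X|=k$ this gives $wt(S_\sigma)=(1-b)W$.

Now let $\nabla(S)$ be a simple cycle cut with both sides of weight at least $bW$, and with $x\notin S$. By (1), $S$ contains both $y$ and $z$. Since $wt(S)\le(1-b)W$, its light weight is at most $L$, so it contains no terminal. Lemmas 3.1 and 2.1 give a cover of size at most $k$, which can be enlarged to size $k$. ■

**Theorem 4.2** *Let $\frac13<b\le\frac12$ and $\epsilon>0$, and let all costs and weights be 1.*

*(i) It is NP-complete to decide whether a connected planar graph has a $b$-balanced simple cycle cut.*

*(ii) Among 2-connected planar graphs that have such a cut, it is NP-hard to distinguish those in which the cheapest costs at most $n^{\epsilon}$ from those in which it costs at least $n^{1-\epsilon}$.*

**Proof:** (i) Attach $wt(v)-1$ leaves to each $v\in V_0$. A simple cycle cut either cuts off a single leaf, and is unbalanced, or keeps every leaf with its neighbour. Now apply Lemma 4.1.

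(ii) Let $A=W+|V_0|+|E_0|$ and $M=A^{\lceil1/\epsilon\rceil}$. For each $v\in V_0$, choose a neighbour $v'\in V_0$ and add a path of $M\cdot wt(v)-1$ new vertices, the *fan* of $v$. Join all of them to $v$, and join the first one also to $v'$. Taken in order, each new vertex is attached to the two ends of an existing edge, so the graph stays planar and 2-connected. It has $n=MW$ vertices. A 2-connected graph can be split into two connected parts of any prescribed sizes [13], so a $b$-balanced simple cycle cut exists.

If the cover exists, take the cut of Lemma 4.1 and put the fan of each $v$ on the side of $v$. This cut is $b$-balanced and costs at most $|E_0|+|V_0|\le A\le n^\epsilon$.

If the cover does not exist, consider a $b$-balanced simple cycle cut of cost $c$. A simple path between vertices of $V_0$ can pass through the fan of $v$ only between $v$ and $v'$, and it can use the edge $vv'$ instead. Hence each side meets $V_0$ in a set that is empty or connected in $G_0$. By Lemma 4.1, one of these sets weighs at most $bW-1$. Each vertex of the fan of $v$ that is separated from $v$ contributes its own edge to the cut. So the corresponding side has at most $M(bW-1)+c$ vertices. Balance now forces $c\ge M=n/W\ge n^{1-\epsilon}$. ■

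Every cut in these graphs costs less than $3n$, so the exponent cannot be improved.

### 4.1 From cuts to cycle separators

**Theorem 4.3** *Let $\frac12\le\alpha<\frac23$ and $\epsilon>0$. It is NP-hard to distinguish simple $n$-vertex plane triangulations that have an $\alpha$-cycle separator with at most $n^\epsilon$ edges from those that have none with fewer than $n^{1/2-\epsilon}$ edges.*

**Proof:** Use the weights above with $b=1-\alpha$. Obtain $H_0$ by subdividing each edge of $G_0^D$ once. Since $G_0$ is 2-connected, $H_0$ is simple and each face is bounded by a simple cycle of even length at least 4. Let $\eta$ be the sum of these lengths, and set
$$A=6\eta W,\qquad K=A^{\lceil1/\epsilon\rceil},\qquad M=6\eta K^2 .$$

Consider a face $F$ with boundary $v_0,\dots,v_{h-1}$. Inside it draw $K$ nested cycles of length $hK$. The vertices of the $t$th cycle from the outside are $(t,j)$, with $j$ taken modulo $hK$. For $t<K$, join $(t,j)$ to $(t+1,j)$ and $(t+1,j+1)$. Join $v_i$ to $(1,j)$ for $iK\le j\le(i+1)K$.

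Call the disc inside the innermost cycle the *core* of $F$. The rest of $F$ now consists of $h(2K^2-K+1)\le2hK^2$ triangles. Triangulate the core with a central vertex, which brings the count in $F$ to the even number $h(2K^2+1)\le M$. Then insert vertices of degree 3 into the core until $F$ contains exactly $M\cdot wt(F)$ triangles.

The result is a simple triangulation with $N=MW$ faces and $n=N/2+2$ vertices. At most $M/3$ faces lie outside the cores. Since $K\le n\le AK^2$, we have $\eta\le A\le n^\epsilon$ and $K\ge n^{1/2-\epsilon}$. By Euler's formula, if a cycle of length $\ell$ has $f$ triangles on one side, then $(f-\ell+2)/2$ vertices lie strictly on that side.

If the cover exists, Lemma 4.1 gives a cycle of $H_0$ with at most $\alpha N$ triangles on each side. It is an $\alpha$-cycle separator with at most $\eta$ edges.

Suppose the cover does not exist, and let $C$ be a simple cycle with fewer than $K$ edges. We claim that one side of $C$ has at least $\alpha N+2M/3$ triangles. That side then has more than $\alpha N/2+2\ge\alpha n$ vertices, which proves the theorem.

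**Case 1:** $C$ has at most one vertex in $H_0$. Then one side of $C$ lies within a single face of $H_0$, and so has at most $M(bW-1)$ triangles. The other side has at least $\alpha N+M$.

**Case 2:** $C$ has at least two vertices in $H_0$. These divide $C$ into edges of $H_0$ and *detours*. A detour runs through a face $F$ between distinct boundary vertices $v_i$ and $v_{i'}$, and it is too short to reach the core.

Each edge of a detour changes $j$ by at most one, so $j$ stays strictly between $(i-1)K$ and $(i+2)K$. Hence $i'=i\pm1$. The detour and the edge $v_iv_{i'}$ bound a disc in the closure of $F$. This disc does not contain the core, because the vertices with $j=(i+2)K$ connect the core to $v_{i+2}$ without meeting the boundary of the disc.

Replace each detour by its edge. Modulo 2, this adds to $C$ the boundaries of discs that contain no core, so it does not change which pairs of cores are separated. The result is either a simple cycle of $H_0$ or one edge traversed twice. In the first case Lemma 4.1 applies, and in the second no two cores are separated. Either way, one side of $C$ contains the cores of faces of total weight at least $\alpha W+1$. That side has at least $M(\alpha W+1)-M/3$ triangles. ■

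## 5 Finding the best dot cuts is hard

We recall the definitions of [8]. Let $T\subset V$ have a connected complement, and let $G_T$ be obtained by contracting each component of $T$. A simple cycle cut $\nabla(S)$ of $G_T$ is a *dot cut* if $wt(T\cup S)<W/3$. For a dot cut with $S\not\subseteq T$,
$$\textit{true-net-cost}_T(S)=cost(T\cup S)-cost(T),\qquad \textit{true-net-sparsity}_T(S)=\frac{\textit{true-net-cost}_T(S)}{wt(S\setminus T)} .$$
We disregard sets $S\subseteq T$, for which the ratio is undefined.

**Theorem 5.1** *Given a planar graph $G$ with unary costs and weights, and a set $T$ as above, it is NP-hard to find a dot cut of minimum true-net-sparsity. Unless P = NP, no polynomial time algorithm comes within a factor $n^c$ of the minimum, for any fixed $c$. This holds even if $T$ is a set of leaves and all dot cuts have positive true-net-cost.*

We attach a leaf of $T$ to each non-terminal $v$ of $G_0$. Picking $v$ saves the cost of the edge to its leaf, which we call $credit(v)$. The credits will almost cancel the cost of a path from $y$ to $z$, but not that of a shorter piece.

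**Proof:** There are $3m+1$ non-terminals. Let $G$ be $G_0$ with the leaves attached, so that $G_T=G$, and let $\nu$ be the number of terminals. Give weight 1 to each non-terminal of $G_0$, weight $\nu$ to each leaf, and weight $3m+2$ to each terminal other than $x$. Put
$$wt(x)=2(3m+1)\nu+6m+5-(\nu-1)(3m+2)\ \ge\ 3m+2 .$$
Then $W/3=wt(T)+3m+2$. So $wt(T\cup S)<W/3$ exactly when $S$ contains no terminal.

In a dot cut each leaf lies on the side of its neighbour, because neither side is a single leaf. Thus dot cuts correspond to the simple cycle cuts $\nabla(S_0)$ of $G_0$ in which $S_0$ contains no terminal. The true-net-cost is the cost of $\nabla(S_0)$ in $G_0$ minus $credit(S_0)$, and the denominator is $|S_0|$.

Let $R=2\lceil n^c\rceil$. Give cost $(k+1)R$ to the edges of the eyes, and cost $R$ to the other edges of $G_0$. Define $credit(v)$ to be $R$ for each terminal adjacent to $v$, plus $(k+1)R$ for each eye of which $v$ is an end. Make two adjustments: subtract $R$ from $credit(d_i)$ for each $i\in V(\Gamma)$, and add $kR-1$ to $credit(y)$. All credits are positive, since each $u_i$ and $d_i$ is adjacent to at least two terminals.

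Fix a dot cut. Let $c_i$ be the number of cut edges in the $i$th eye, and $e_i$ the number of its ends in $S_0$. Let $X=\{i\in V(\Gamma):d_i\in S_0\}$. Every edge from $S_0$ to a terminal is cut, so the true-net-cost equals
$$(k+1)R\sum_{i=1}^m(c_i-e_i)+R|X|-(kR-1)\cdot[y\in S_0]. \tag{2}$$

If $e_i=2$, then $S_0$ contains at least one of $u_i,d_i$, because it is connected. It contains at most one, because of $o_i$. So $c_i=2$. If $e_i=1$, then again $c_i=2$. Hence every term $c_i-e_i$ is nonnegative. There are now two cases.

1. $S_0$ omits $y$ or $z$. Then some eye has $e_i=1$, or $S_0$ is a single vertex $u_i$ or $d_i$. In both cases some term is positive, and (2) exceeds $R$.
2. $S_0$ contains $y$ and $z$. By Lemma 3.1, $S_0=S_\sigma$ for a valid $\sigma$. Then $X$ is a vertex cover, $|S_0|=2m+1$, and (2) equals $R(|X|-k)+1$. Every vertex cover arises in this way.

Let $\kappa$ be the size of a minimum vertex cover. If $k\le\kappa$, all dot cuts have positive true-net-cost. If $k<\kappa$, they all have true-net-sparsity greater than $R/(3m+1)$. If $k=\kappa$, one has true-net-sparsity $1/(2m+1)$, and
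$$\frac{n^c}{2m+1}<\frac{R}{3m+1}.$$
Running an $n^c$-approximation for $k=1,2,\dots$, until it returns a value below $R/(3m+1)$, therefore computes $\kappa$. ■

**Remark 1** The weaker measure called *net-sparsity* in [8] subtracts only the cost of the components of $T$ that lie in $S$. On our instances the two measures agree, so the theorem holds for both. It does not conflict with [8], where $T$ is produced by the algorithm itself.

## 6 Finding the best simple cycle cuts up to one third

We treat cuts and cycle separators together. Let $H$ be a connected simple plane graph with nonnegative integer edge costs. Its faces and vertices have nonnegative weights, of total $W$. The weight of a closed region is the total weight of the faces and vertices in it. A simple cycle is *$b$-balanced* if both closed discs that it bounds on the sphere weigh at least $bW$. We need two cases.

- **Cuts.** $H$ is $G^D$ with each edge divided into three pieces, one of which keeps the cost. Only faces have weight.
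- **Separators.** Vertices have weight 1 and faces have weight 0. The $b$-balanced cycles are then the $(1-b)$-cycle separators.

Give the $i$th edge $e$ the *length* $len(e)=cost(e)+2^{-i}$. Distinct edge sets have distinct lengths, and the shortest $b$-balanced cycle has minimum cost. Shortest paths are unique, so those from any one vertex form a tree.

**Theorem 6.1** *Let $b\le\frac13$, let $C$ be the shortest $b$-balanced simple cycle, and let $r$ be any vertex of $C$. One of the two closed discs bounded by $C$ contains the shortest paths from $r$ to all vertices of $C$.*

**Proof:** Call the discs $I$ and $O$, and suppose neither contains all these paths. Then the paths have subpaths $P\subseteq I$ and $Q\subseteq O$, each of which meets $C$ in exactly its two ends. Each of $P,Q$ is shorter than both arcs of $C$ between its ends.

The path $P$ divides $I$ into closed regions $I_1,I_2$, and $Q$ divides $O$ into $O_1,O_2$. The boundary of $I_1$ is a simple cycle shorter than $C$, so it is not $b$-balanced. One of its discs contains $O$, and hence the other, $I_1$, weighs less than $bW$. The same holds for $I_2$, $O_1$ and $O_2$.

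Any two of the four regions therefore have a union of weight more than $W-2bW\ge bW$. So if the boundary of some $I_i\cup O_j$ is a simple cycle, that cycle is $b$-balanced. We find such a cycle shorter than $C$, which is a contradiction.

**Case 1:** One of the two closed arcs of $C$ between the ends of $P$ contains both ends of $Q$. Call it $A$, and let $B$ be its subarc between the ends of $Q$. Replace $B$ by $Q$ in the cycle $P\cup A$. The result is a simple cycle shorter than $C$. It bounds the union of the regions bounded by $P\cup A$ and by $Q\cup B$.

**Case 2:** The ends $p,p'$ of $P$ and $q,q'$ of $Q$ are distinct and alternate around $C$. Let $\delta$ denote distance from $r$, and name the ends so that $\delta(p)<\delta(p')$ and $\delta(q)<\delta(q')$. They divide $C$ into four arcs $C[p,q]$, $C[q,p']$, $C[p',q']$ and $C[q',p]$. We have
$$len(P)+len(Q)=\big(\delta(p')-\delta(q)\big)+\big(\delta(q')-\delta(p)\big)\le len(C[q,p'])+len(C[q',p]).$$
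So the simple cycle $P\cup C[p',q']\cup Q\cup C[p,q]$ is no longer than $C$. Being different from $C$, it is shorter. It bounds the union of the two regions that border $C[q,p']$. ■

### 6.1 Building simple cycles from subtrees

We next define a family of paths that are all simple and that includes the optimal cycle less one edge.

Fix a root $r$ and its shortest path tree. Order the children of each $v\ne r$ clockwise, starting after the edge to the parent. Order the children of $r$ clockwise, starting from a chosen *first child*.

Let $\mathcal A$ and $\mathcal B$ be families of directed paths on disjoint vertex sets. Define $\mathcal A\circ\mathcal B$ to consist of the paths in $\mathcal A$, the paths in $\mathcal B$, and all paths formed by a path in $\mathcal A$, an edge of $H$ and a path in $\mathcal B$, in that order. For a vertex $v$ with children $w_1,\dots,w_h$, define
$$\begin{aligned}
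\mathcal P(v,0)&=\emptyset,\qquad \mathcal P^+(v,0)=\{v\},\\
\mathcal P(v,j)&=\mathcal P(v,j-1)\circ\mathcal T(w_j),\\
\mathcal P^+(v,j)&=\big(\mathcal P^+(v,j-1)\circ\mathcal T(w_j)\big)\cup\big(\mathcal P(v,j)\circ\{v\}\big),\\
\mathcal T(v)&=\mathcal P^+(v,h).
\end{aligned}$$
Here $\{v\}$ holds the one-vertex path. Paths in $\mathcal P(v,j)$ use only vertices in the subtrees of $w_1,\dots,w_j$, and paths in $\mathcal P^+(v,j)$ may also use $v$. Every product thus joins disjoint vertex sets, so all these paths are simple.

**Lemma 6.2** *Let $C$ and $r$ be as in Theorem 6.1. For some choice of first child, $\mathcal T(r)$ contains a path obtained from $C$ by deleting one edge.*

**Proof:** Let $D$ be the disc given by Theorem 6.1. List the vertices of $C$ as $r=v_0,v_1,\dots,v_\ell$, clockwise around $D$. The tree paths from $r$ to these vertices form a tree in $D$. Enlarge $D$ slightly, and attach to each $v_i$ a new leaf $v_i'$ on the enlarged boundary, using disjoint curves outside $D$. Take as first child the child of $r$ that follows the edge $rv_0'$ clockwise.

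We now have a tree drawn in a disc with all its leaves on the boundary. A depth-first traversal from $v_0'$ that takes children in clockwise order meets the leaves in their clockwise order $v_1',\dots,v_\ell'$.

It follows that the vertices of $C$ in the subtree of any vertex $v$ form a contiguous block of the list $v_0,\dots,v_\ell$. This block consists of the blocks of the children of $v$, in order, some of which may be empty. If $v$ lies on $C$, it is inserted between two of these blocks or at one end. The recurrences generate every such arrangement. By induction from the leaves, the block of $v$, if nonempty, is a path in $\mathcal T(v)$. ■

To test balance we use the following fact; see also [8, Lemma 5.1].

**Lemma 6.3 ([15])** *Given nonnegative integers on the faces of $H$, with total $Z$, one can compute in polynomial time an antisymmetric integer function $f$ on directed edges, with $|f|\le Z$, such that for every directed simple cycle $C$ the sum $f(C)$ is plus or minus the total on the faces enclosed by $C$.*

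**Theorem 6.4** *Let $0<b\le\frac13$.*

*(i) If the weights are in unary, a minimum cost $b$-balanced simple cycle cut of a connected planar graph can be found in polynomial time.*

*(ii) A minimum cost $(1-b)$-cycle separator of a connected simple plane graph can be found in polynomial time.*

*In each case the algorithm reports if none exists.*

**Proof:** We give each path an additive *signature* from which the balance of a cycle can be read.

For (i), apply Lemma 6.3 to the face weights, and let the signature be the sum of $f$ modulo $W$. A simple cycle is $b$-balanced if and only if its signature lies in $[bW,(1-b)W]$.

For (ii), assume $n\ge3$ and assign to each face the length of its boundary walk minus 2. These numbers are positive and total $2n-4$. By Euler's formula, if they total $g$ on one side of a cycle with $\ell$ edges, then $(g-\ell+2)/2$ vertices lie strictly on that side. Let the signature consist of the sum of $f$ modulo $2n-4$, together with the number of edges.

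Try every root and every first child. For each family above, each pair of end vertices and each signature, compute a cheapest path from the recurrences. Finally, close each stored path of $\mathcal T(r)$ by an edge of $H$, where one exists, and keep the cheapest balanced result. The only closed walk obtained that is not a simple cycle is an edge traversed twice. Its sum of $f$ has residue 0, which no balanced cycle has in either case, so we discard that residue. By Lemma 6.2 the result is optimal.

Suppose there are $J$ signatures. A product of families on vertex sets $X$ and $Y$ takes $O(|X||Y|\,nJ^2)$ arithmetic operations. For one root and first child, the terms $|X||Y|$ sum to $O(n^2)$. Indeed, a product with $\mathcal T(w_j)$ counts a pair of vertices only at their lowest common ancestor, and there are $O(n)$ products with $\{v\}$. There are $O(n)$ choices of root and first child, so the total is $O(n^4J^2)$. Here $J=W$ in (i) and $J=O(n^2)$ in (ii). ■

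## 7 Binary costs and weights

Rounding the weights, as is done in [8], loses some balance. For simple cycle cuts this loss can be avoided, using a method of thinning lists from approximation schemes for subset sum [12, 3].

**Theorem 7.1** *Let $0<b\le\frac13$. A minimum cost $b$-balanced simple cycle cut of a connected planar graph, if one exists, can be found in time polynomial in $n$, $U$ and $\log W$. If costs and weights are both in binary, the problem is NP-hard, and it has a fully polynomial approximation scheme with no loss of balance.*

**Proof:** Take $f$ as in Theorem 6.4(i), but do not reduce modulo $W$. A simple cycle $C$ is balanced exactly when $f(C)$ lies in $[bW,(1-b)W]$ or in its negative. Both intervals have length at least $\Delta=W/3$, and neither contains 0.

Say that a subset $X'$ of a set $X$ of integers *represents* $X$ if every closed interval of length $\Delta$ that meets $X$ also meets $X'$. This relation is transitive, and is preserved by unions and translations. It is also preserved by sums. To see this, let $X'$ and $Y'$ represent $X$ and $Y$, and let an interval $I$ of length $\Delta$ contain $s+t$, with $s\in X$ and $t\in Y$. Then $I-t$ contains some $s'\in X'$. So $I-s'$ contains $t$, and hence contains some $t'\in Y'$.

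The sums of $f$ on simple paths lie in a range of length $O(nW)$. Divide this range into buckets of length $\Delta$. Any set of such sums is represented by its least and greatest members in each bucket, and therefore by $O(n)$ members.

Now index the tables of Theorem 6.4 by end vertices and cost. In each entry keep $O(n)$ paths whose sums represent the sums of all paths belonging to that entry, thinning after each operation. If some path of an entry closes to a balanced cycle, then so does a retained one. This proves the first statement.

For the approximation scheme, try each edge cost $c$ as the largest one in an optimal cut. Replace each $cost(e)\le c$ by $\lfloor cost(e)\,|E|/(\epsilon c)\rfloor$. Give each remaining edge a cost one more than the sum of these rounded costs, and solve the new instance exactly. The procedure above allows zero costs. For the correct $c$, the cut found has original cost at most $OPT+\epsilon c\le(1+\epsilon)OPT$.

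For hardness, take a subset sum instance with positive integers $a_1,\dots,a_h$ and target $t\le\sum a_i$. Choose $W$ so that $bW$ is an integer greater than $\sum a_i$. Create a vertex $y$ of weight $bW-t$ and a vertex $x$ of weight $(1-b)W+t-\sum a_i$. For each $i$, create a vertex of weight $a_i$, joined to $y$ at cost 1 and to $x$ at cost $1+a_i$. Every balanced cut separates $x$ from $y$, and every cut that separates them is a simple cycle cut. If the $a_i$ on the side of $y$ sum to $s$, such a cut costs $h+s$, and it is balanced exactly when $s\ge t$. So the optimum is $h+t$ if and only if some subset sums to $t$. ■

## References

[1] M. Bentert, P.G. Drange, F.V. Fomin, P.A. Golovach and T. Korhonen. Two-sets cut-uncut on planar graphs. arXiv:2305.01314, 2023.

[2] I. Bezáková and Z. Langley. Minimum planar multi-sink cuts with connectivity priors. In *Proceedings, Mathematical Foundations of Computer Science*, 2014.

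[3] K. Bringmann and V. Nakos. A fine-grained perspective on approximating subset sum and partition. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[4] R.E. Burkard, V.G. Deineko and G.J. Woeginger. The travelling salesman and the PQ-tree. *Mathematics of Operations Research*, 23, 1998.

[5] M.E. Dyer and A.M. Frieze. On the complexity of partitioning graphs into connected subgraphs. *Discrete Applied Mathematics*, 10, 1985.

[6] K. Fox, P.N. Klein and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. arXiv:1504.08008, 2015.

[7] M.R. Garey, D.S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[8] N. Garg, H. Saran and V.V. Vazirani. Finding separator cuts in planar graphs within twice the optimal. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, 1994.

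[9] N. Garg, H. Saran and V.V. Vazirani. Finding separator cuts in planar graphs within twice the optimal. *SIAM Journal on Computing*, 29(1):159–179, 1999.

[10] C. Gray, F. Kammer, M. Löffler and R.I. Silveira. Removing local extrema from imprecise terrains. *Computational Geometry*, 45, 2012.

[11] P. van 't Hof, D. Paulusma and G.J. Woeginger. Partitioning graphs into connected parts. *Theoretical Computer Science*, 410, 2009.

[12] H. Kellerer, R. Mansini, U. Pferschy and M.G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66, 2003.

[13] L. Lovász. A homology theory for spanning trees of a graph. *Acta Mathematica Academiae Scientiarum Hungaricae*, 30, 1977.

[14] G.L. Miller. Finding small simple cycle separators for 2-connected planar graphs. *Journal of Computer and System Sciences*, 32, 1986.

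[15] J.K. Park and C.A. Phillips. Finding minimum-quotient cuts in planar graphs. In *Proceedings, ACM Symposium on Theory of Computing*, pages 766–775, 1993.

[16] S.B. Rao. Finding near optimal separators in planar graphs. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, pages 225–237, 1987.

[17] S.B. Rao. Faster algorithms for finding small edge cuts in planar graphs. In *Proceedings, ACM Symposium on Theory of Computing*, pages 229–240, 1992.

[18] C. Wallisch, A. Benigni, C. Hartmann and L. Kellerhals. Approximability of electrical distribution network reconfiguration for general graphs. arXiv:2607.07600, 2026.
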